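# A SHORT PROOF OF AN EXISTENCE THEOREM FOR MIXED EQUILIBRIUM PROBLEMS UNDER GENERALIZED MONOTONICITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chadli, Pany and Mohapatra proved that a mixed equilibrium problem with a weakly relaxed $\alpha$-monotone trifunction is solvable under convexity, semicontinuity and coercivity assumptions. We give a short proof of their theorem. It uses one estimate along a segment, one family of open sets, and Brouwer's theorem on a simplex. It does not need the space to be Hausdorff, the convex constraint set to be closed, or the trifunction to be semicontinuous in its first argument. The same estimate gives a short proof of their convergence theorem for strongly monotone problems in Banach spaces, without their ratio condition on the parameters $\rho_n\to+\infty$.

*2020 Mathematics Subject Classification.* Primary: 49J40, 47H05; Secondary: 47H10, 47J25, 90C33.

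*Key words and phrases.* Mixed equilibrium problem, weakly relaxed $\alpha$-monotonicity, open cover, Brouwer's theorem, auxiliary principle technique.

## 1. Introduction

Given a set $K$ and a bifunction $f:K\times K\to\mathbb R$, the equilibrium problem reads:

(EP) Find $\bar w\in K$ such that $f(\bar w,v)\ge 0$ for all $v\in K$.

Minimization problems, variational inequalities and Nash equilibria can all be written in this form, see Blum-Oettli [2]. In 1972, Ky Fan [9] solved (EP) on compact convex sets when $f$ vanishes on the diagonal, is upper semicontinuous in the first argument and is quasiconvex in the second. For monotone bifunctions, a device going back to Minty [14] shifts most of the continuity requirement to the second argument. It has been adapted to many weaker notions of monotonicity [1, 4, 11, 13].

Chadli-Pany-Mohapatra [5] considered the following mixed problem, where $K$ is a convex subset of a real topological vector space $E$, $\phi:K\times K\times K\to\mathbb R$ and $b:K\times K\to\mathbb R$:

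$$\text{Find }\bar w\in K\text{ such that }\ \phi(y,\bar w,v)+b(\bar w,v)-b(\bar w,\bar w)\ge0\ \text{ for all }y,v\in K.\tag{1}$$

Their main result [5, Theorem 3.2] gives a solution when $\phi$ is weakly relaxed $\alpha$-monotone and the data satisfy convexity, semicontinuity and coercivity conditions. Their proof is the only one we know of. It restricts $y$ and $v$ to two compact convex hulls, shows that the restricted problem is equivalent to a dual problem of Minty type, and solves the latter by Ky Fan's KKM lemma. Two finite intersection arguments then remove the restrictions on $v$ and on $y$, and a second Minty argument leads back to (1). For bifunctions, Cotrina-Svensson [7, Sections 3 and 4] give a concise version of the route through the dual problem. That version has no term $\alpha$, and it requires one of the dual constraint sets to be compact, which the coercivity condition of [5] does not ensure.

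Our aim is to prove the theorem directly. We observe that if an inequality in (1) fails at $w$ for a test point $v$, then it fails on a whole neighbourhood of $w$ for some test point *on the segment* $[w,v]$. If there is no solution, these neighbourhoods cover $K$. Because the new test point stays on the segment, a suitable compact convex set is covered using only its own points as test points, and Brouwer's theorem gives a contradiction.

The individual devices are known. The estimate along the segment is Minty's argument, in the relaxed form used in [5], and it is related to the upper sign property of Castellani-Giuli [4], see also [6]. The conclusion we draw from it is a form of Tian's transfer semicontinuity [16] that also locates the new test point. Adjoining finitely many points to a compact convex set is standard in noncompact KKM theory [8, 10, 12, 15] and is also done in [5]. The passage from an open cover to a fixed point is Browder's [3], and its version with distance functions appears, for instance, in [7, Proposition 3.1]. Our contribution is to combine these devices so that the dual problem and the separate treatment of $y$ are no longer needed. Apart from elementary facts, the only result used without proof is Brouwer's theorem.

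Section 2 contains the definitions, and Section 3 the existence proof. Section 4 treats the iterative method of [5]. In Section 5 we show that the existence theorem in turn implies Brouwer's theorem. Section 6 compares the two proofs.

## 2. Preliminaries

Throughout, $K$ is a nonempty convex subset of a real topological vector space $E$, with the relative topology. We write $\operatorname{co}(A)$ for the convex hull of $A$, $[w,v]$ for $\operatorname{co}(\{w,v\})$, and

$$\Delta_n=\Big\{\lambda\in\mathbb R^n:\ \lambda_i\ge0,\ \sum_{i=1}^n\lambda_i=1\Big\}.$$

**Definition 2.1.** A trifunction $\phi:K\times K\times K\to\mathbb R$ is called

(i) *weakly relaxed $\alpha$-monotone*, where $\alpha:E\to\mathbb R$ satisfies $\lim_{t\to0^+}\alpha(tz)/t=0$ for every $z\in E$, if
$$\phi(y,w,v)+\phi(y,v,w)\le\alpha(v-w)\quad\text{for all }y,v,w\in K;$$

(ii) *$\gamma$-strongly monotone*, where $E$ is normed and $\gamma>0$, if the same sum is at most $-\gamma\|v-w\|^2$;

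(iii) *upper hemicontinuous* if $\limsup_{t\to0^+}\phi(y,w+t(v-w),v)\le\phi(y,w,v)$ for all $y,v,w\in K$;

(iv) *$0$-diagonally convex* if $\sum_i\lambda_i\phi(y_i,w,v_i)\ge0$ whenever $y_1,\dots,y_n\in K$, the points $v_1,\dots,v_n\in K$ are distinct, $\lambda\in\Delta_n$ and $w=\sum_i\lambda_iv_i$.

**Remark 1.** In [5], both $\alpha(tz)$ and $\frac{d}{dt}\alpha(tz)$ are required to tend to $0$ with $t$. By L'Hospital's rule, this implies the condition on $\alpha$ in (i). Notion (iv) is the trifunction form of the diagonal convexity of Zhou-Chen [17].

**Definition 2.2.** A bifunction $b$ is *skew-symmetric* if $b(w,v)+b(v,w)\le b(w,w)+b(v,v)$ for all $v,w\in K$.

We abbreviate the expression in (1) by

$$\Phi(y,w,v):=\phi(y,w,v)+b(w,v)-b(w,w).$$

If $\phi$ is $0$-diagonally convex and each $b(w,\cdot)$ is convex, then Jensen's inequality gives, for $y_i,v_i,\lambda$ as in Definition 2.1(iv),

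$$\sum_i\lambda_i\Phi(y_i,w,v_i)\ge0,\qquad\text{where } w=\sum_i\lambda_iv_i.\tag{2}$$

In particular, $\Phi(y,w,w)\ge0$.

**Theorem 2.3** (Brouwer). *Every continuous map from $\Delta_n$ into itself has a fixed point.*

## 3. Existence results

We begin by showing that a violated inequality remains violated at nearby points, once the test point is moved along the segment.

**Lemma 3.1.** *Suppose that*

(i) *$\phi$ is weakly relaxed $\alpha$-monotone, with $\alpha$ upper semicontinuous;*

(ii) *$\phi$ is $0$-diagonally convex, and $b(w,\cdot)$ is convex for each $w\in K$;*

(iii) *$\phi$ is upper hemicontinuous, and $\phi(y,v,\cdot)$ is lower semicontinuous for all $y,v\in K$;*

(iv) *$w\mapsto b(w,v)-b(w,w)$ is upper semicontinuous for each $v\in K$.*

*If $\Phi(y,w,v)<0$, then there are $u\in[w,v]$ and $\varepsilon>0$ such that $\Phi(y,x,u)<-\varepsilon$ for all $x$ in a neighbourhood of $w$ in $K$.*

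*Proof.* For $u,x\in K$, condition (i) gives

$$\Phi(y,x,u)\le g_u(x):=\alpha(u-x)-\phi(y,u,x)+b(x,u)-b(x,x).$$

By (i), (iii) and (iv), $g_u$ is upper semicontinuous. So it suffices to find $u\in[w,v]$ with $g_u(w)<0$.

Note that $v\neq w$ by (2). Let $u=w+t(v-w)$ with $0<t<1$. By (ii),

$$t\phi(y,u,v)+(1-t)\phi(y,u,w)\ge0,\qquad b(w,u)-b(w,w)\le t\,[b(w,v)-b(w,w)].$$

Therefore

$$\frac{g_u(w)}{t}\le\frac{\alpha(t(v-w))}{t}+\frac{\phi(y,u,v)}{1-t}+b(w,v)-b(w,w).$$

By (i) and upper hemicontinuity, the upper limit of the right side as $t\to0^+$ is at most $\Phi(y,w,v)<0$. Hence $g_u(w)<0$ for small $t$. $\square$

**Theorem 3.2.** *Let $K$ be a nonempty convex subset of a real topological vector space. Suppose that $\phi$ and $b$ satisfy* (i)–(iv) *of Lemma 3.1, and*

(v) *(Coercivity) there is a nonempty compact convex set $D\subset K$ such that for each $w\in K\setminus D$ there are $y\in K$ and $v\in D$ with $\Phi(y,w,v)<0$.*

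*Then problem* (1) *has a solution.*

*Proof.* Suppose that it has none. For $u\in K$, let $O(u)$ be the interior in $K$ of

$$\{x\in K:\ \Phi(y,x,u)<0\text{ for some }y\in K\}.$$

By Lemma 3.1, these open sets cover $K$. Choose a finite set $A\subset K$ with $D\subset\bigcup_{u\in A}O(u)$, and put $C=\operatorname{co}(D\cup A)\subset K$. The set $C$ is compact, being the image of $[0,1]\times D\times\operatorname{co}(A)$ under $(t,x,z)\mapsto tx+(1-t)z$.

Every $w\in C$ lies in some $O(u)$ with $u\in C$. For $w\in D$, this holds by the choice of $A$. For $w\notin D$, take $y$ and $v\in D$ from (v). Then Lemma 3.1 gives $u\in[w,v]\subset C$ with $w\in O(u)$. By compactness, there are distinct $u_1,\dots,u_n\in C$ such that

$$C\subset O(u_1)\cup\dots\cup O(u_n).\tag{3}$$

For $\lambda\in\Delta_n$, put $p(\lambda)=\sum_i\lambda_iu_i\in C$. The set $\{\lambda\in\Delta_n:p(\lambda)\notin O(u_i)\}$ is closed, and it contains the $i$-th vertex because $\Phi(y,u_i,u_i)\ge0$ for all $y$. Let $d_i(\lambda)$ be the Euclidean distance from $\lambda$ to this set. Then $d_i$ is continuous, and $d_i(\lambda)>0$ exactly when $p(\lambda)\in O(u_i)$. By (3), $\sum_jd_j>0$ on $\Delta_n$. So Theorem 2.3 gives $\lambda\in\Delta_n$ with

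$$\lambda_i=\frac{d_i(\lambda)}{\sum_jd_j(\lambda)},\qquad i=1,\dots,n.$$

Put $w=p(\lambda)$. Whenever $\lambda_i>0$, we have $w\in O(u_i)$, so $\Phi(y_i,w,u_i)<0$ for some $y_i\in K$. Summing over these indices gives $\sum\lambda_i\Phi(y_i,w,u_i)<0$, which contradicts (2). $\square$

**Remark 2.** Theorem 3.2 contains [5, Theorem 3.2]. That statement assumes in addition that $E$ is Hausdorff, that $K$ is closed, that $(y,w)\mapsto\phi(y,v,w)$ is jointly lower semicontinuous, and that $y\in D$ in (v). In place of (iv), it assumes that $b$ is lower semicontinuous and that each $b(\cdot,v)$ is upper semicontinuous. These two properties imply (iv).

The lower semicontinuity of $b$ in [5] has to be understood jointly in both arguments, since continuity of each $b(\cdot,v)$ alone would not suffice. To see this, let $(e_n)$ be the standard basis of $\ell^2$, and let $K=D$ be the closed convex hull of $\{e_n/n:n\ge1\}$, which is compact. Take $\phi=0$, $\alpha=0$ and $b(w,v)=h(v)$, where $h$ is a discontinuous linear functional with $h(e_n/n)=-n$. A solution of (1) would minimize $h$ on $K$, which is impossible.

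## 4. Approximations using auxiliary principle technique

In this section, $K$ is a nonempty closed convex subset of a Banach space $E$ with the norm topology. Let $T:E\to E^*$ be a bounded linear operator, and let $\rho_n>0$ satisfy $\rho_n\to+\infty$. The method of [5] is the following.

**Algorithm (A).** Choose $w_0\in K$. For $n\ge1$, find $w_n\in K$ such that

$$\rho_n\Phi(y,w_n,v)+\langle T(v-w_n),w_n-w_{n-1}\rangle\ge0\quad\text{for all }y,v\in K.\tag{4}$$

**Theorem 4.1.** *In this setting, suppose that $\phi$ is $\gamma$-strongly monotone, that $b$ is skew-symmetric, and that* (ii)–(iv) *of Lemma 3.1 hold.*

(a) *Every sequence in $K$ satisfying* (4) *converges strongly, and its limit is the unique solution of* (1).

(b) *Suppose also that $\langle Tz,z\rangle\ge0$ for all $z\in E$, and that for each $n\ge1$ and $u\in K$, condition* (v) *holds with $\rho_n\Phi(y,w,v)+\langle T(v-w),w-u\rangle$ in place of $\Phi(y,w,v)$. The set $D$ may depend on $n$ and $u$. Then such a sequence exists for every $w_0\in K$.*

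*Proof.* (a) Strong monotonicity and skew-symmetry give

$$\Phi(y,w,v)+\Phi(y,v,w)\le-\gamma\|v-w\|^2,\tag{5}$$

so (1) has at most one solution. Put $r_n=\|T\|\,\|w_n-w_{n-1}\|/\rho_n$. By (4),

$$\Phi(y,w_n,v)\ge-r_n\|v-w_n\|\quad\text{for all }y,v\in K.\tag{6}$$

Applying (5) and (6) to the pair $w_n,w_m$ yields

$$\gamma\|w_n-w_m\|\le r_n+r_m\qquad(n,m\ge1).\tag{7}$$

For large $n$ we have $\gamma\rho_n\ge3\|T\|$. Then (7) with $m=n-1$ gives $r_n\le(r_n+r_{n-1})/3$, that is, $r_n\le r_{n-1}/2$. Thus $r_n\to0$, and by (7) the sequence $(w_n)$ is Cauchy. Let $\bar w\in K$ be its limit.

If $\bar w$ were not a solution, Lemma 3.1 with $\alpha=0$ would give $y,u\in K$ and $\varepsilon>0$ with $\Phi(y,w_n,u)<-\varepsilon$ for all large $n$. This contradicts (6).

(b) Given $u=w_{n-1}$, put $q(w,v)=\langle T(v-w),w-u\rangle$. This bifunction is continuous, affine in $v$ and zero on the diagonal. Moreover,

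$$q(w,v)+q(v,w)=-\langle T(v-w),v-w\rangle\le0.$$

Hence Theorem 3.2 applies to $\rho_n\phi+q$ and $\rho_nb$, with $\alpha=0$, and provides $w_n$. $\square$

**Remark 3.** Theorem 4.1 contains [5, Theorem 4.3]. It shows that condition (C) there, which involves the ratio $\rho_{n+1}/\rho_n$, can be omitted.

## 5. Application to variational inequalities

The following special case is classical. We include it to show that an ingredient as strong as Brouwer's theorem cannot be avoided in a proof of Theorem 3.2.

**Corollary 1.** *Let $K\subset\mathbb R^n$ be nonempty, compact and convex, and let $N:K\to\mathbb R^n$ be $L$-Lipschitz. Then some $\bar w\in K$ satisfies $\langle N(\bar w),v-\bar w\rangle\ge0$ for all $v\in K$.*

*Proof.* The trifunction $\phi(y,w,v)=\langle N(w),v-w\rangle$ is continuous, affine in $v$ and zero for $v=w$. Also,

$$\phi(y,w,v)+\phi(y,v,w)=\langle N(w)-N(v),v-w\rangle\le L\|v-w\|^2.$$

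Apply Theorem 3.2 with $\alpha(z)=L\|z\|^2$, $b=0$ and $D=K$. $\square$

**Remark 4.** If $f:K\to K$ is Lipschitz, the choices $N(w)=w-f(w)$ and $v=f(\bar w)$ give $f(\bar w)=\bar w$. Every continuous self-map of $K$ is a uniform limit of Lipschitz self-maps: approximate it by polynomial maps and project onto $K$. By compactness, it too has a fixed point. The data in Corollary 1 also satisfy the hypotheses of [5, Theorem 3.2], so that theorem already implies Brouwer's.

## 6. Concluding Remarks

Theorem 3.2 recovers the existence theorem of [5] under weaker hypotheses. The proof is simpler in the following respects.

- It uses one family of open sets in place of four families of sets, and it does not formulate or solve a dual problem.
- The estimate along a segment is made once, at a single point. No equivalence of problems is needed, either on $K$ or on a compact subset.
- The variable $y$ is absorbed into the definition of $O(u)$. This removes one compact hull, one finite intersection argument, and the semicontinuity assumption in $y$.
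- Ky Fan's infinite-dimensional KKM lemma is replaced by one application of Brouwer's theorem to an explicit map.
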